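# Online Regression from Linear Projections: Minimax Regret for Smooth Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online regression in which the learner sees each $d$-dimensional feature vector only through a $k$-dimensional linear projection of its choice. Ito et al. introduced this problem and treated linear hypotheses. We consider a comparator that applies an arbitrary $s$-Hölder function to the best fixed projection. Against adaptive environments, we show that the minimax regret is $T^{\max\{1-s/d,\,1/2\}}$ up to logarithmic factors, for every $k<d$. The exponent thus depends neither on the number $k$ of variables of the hypothesis nor on the dimension $k(d-k)$ of the space of projections. If the comparator uses only $r\le k$ projected features, then $d$ is replaced by $m=d-k+r$, and this is tight whenever $s\le m/2$. Our algorithm shares information among projections through their common Fourier frequencies. Our lower bound combines the smoothing property of the Radon transform with an environment whose labels look like fair coins to the learner.

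## 1 Introduction

**Motivation** In online regression with partial information, introduced by Ito et al. [11], a learner selects an observation function $f\in\mathcal F$ in each round and predicts a label from $f(\mathbf x)$. It competes with the best fixed pair of an observation function and a hypothesis $h\in\mathcal H$.

Ito et al. obtained two kinds of results. For general $\mathcal H$, they treat the members of $\mathcal F$ as unrelated bandit arms, and they show that a polynomial dependence on $|\mathcal F|$ cannot be avoided in general. For linear projections and linear hypotheses, they obtain $O(\sqrt{dT/k})$ regret from $k\ge2$ measurements, although $\mathcal F$ is infinite.

We ask how much of the second result is due to the linearity of the observations alone. Suppose that $h$ may be any Lipschitz function of the projection. If $\mathbf x$ were fully visible, this would be a multi-index model, and the regret exponent would be governed by $k$. If projections were unrelated arms, the learner would also have to search a space of dimension $k(d-k)$. The correct dimension turns out to be $d$.

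**Contributions** Suppose that the learner observes $k<d$ linear measurements and that the comparator applies an $s$-Hölder function to $r\le k$ linear measurements. The case $r=k$ gives both the same budget. Put

$$m=d-k+r.$$

We first give an algorithm with expected regret $\tilde O(T^{\max\{1-s/m,\,1/2\}})$ (Theorem 2). A function of a projection is a superposition of plane waves, and each wave can be evaluated from every subspace that contains its frequency. The learner therefore needs to explore frequencies, which are far fewer than subspaces.

We then prove a lower bound of $\Omega(T^{1-s/m})$ for all algorithms (Theorem 6), and one of $\Omega(\sqrt T)$ when $r=k$ (Theorem 10). These results determine the minimax exponent for all $s>0$ when $r=k$, and for $s\le m/2$ when $r<k$. Lipschitz hypotheses are always covered. For them, with $2\le r=k<d$, the bounds compare as follows, up to logarithmic factors.

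| Method | Regret | $d=10$, $k=5$ |
|---|---|---|
| Algorithm 1 of [11] on a net of subspaces | $T^{1-1/(k(d-k)+k+2)}$ | $T^{31/32}$ |
| This paper (upper and lower bound) | $T^{1-1/d}$ | $T^{9/10}$ |
| Full observation of $\mathbf x$ [19] | $T^{1-1/k}$ | $T^{4/5}$ |

The rate $T^{1-1/d}$ is also the full-information rate for all Lipschitz functions of $d$ variables. Having to choose the projection before seeing the example thus cancels exactly the benefit of dimension reduction. Each measurement beyond the comparator's $r$ recovers one dimension.

The $\Omega(T^{1-s/m})$ bound uses an environment that sees the learner's past projections. For sequences fixed in advance, our upper bound still holds and we prove a weaker lower bound, but we do not determine the exponent. We also leave open whether $\sqrt T$ can be improved when $r<k$ and $s>m/2$. Throughout, $d$ is treated as a constant.

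**Related work** The closest work is [11]. The first row of the table follows from its Corollary 2, with $K=\Theta(\epsilon^{-k(d-k)})$ subspaces, discretization error $\epsilon T$, and a base learner of regret $\tilde O(T^{q})$ for $q=1-1/k$.

Later general-purpose tools do not close the gap. A bound of the form $K^{1-q}T^q$, as obtained by corralling stable base learners [1], would give $T^{1-1/(k(d-k)+k)}$. Even after a Fourier expansion, the generic linear bandit bound [7], with dimension $\epsilon^{-d}$ and log-cardinality $\epsilon^{-k}$, would give $T^{1-1/(d+k+2)}$. Recent work on limited observation concerns sparse linear regression [8], bandit linear regression [20], and bandit PCA [4]. Bandit convex optimization [2] does not apply directly, because our loss is not convex in the projection.

With fully observed features, minimax rates for online nonparametric regression are due to Rakhlin and Sridharan [19], and multi-index models are surveyed in [6]. We use the Fourier slice theorem, filtered back-projection, and the $L^2$ smoothing of the Radon transform, all of which are classical in tomography [15]. Their role in nonparametric estimation appears, for example, in [12].

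Our aggregation scheme follows the recipe of Luo et al. [14]: update every base learner in every round, and give each a bonus that offsets its variance. Bonuses based on leverage scores appear in [3], and Neu et al. [17] use them to offset the bias of regularization.

Our lower bound starts from the usual family of disjoint bumps [21]. The environment sends a signal proportional to the difference between a secret and its posterior mean, as the insider does in Kyle's trading model [13]. The posterior is then a linear-tilt localization process in the sense of [9], and we borrow from that literature the control of its covariance by strong log-concavity.

## 2 Problem setting

Fix integers $1\le r\le k<d$, a real $s>0$, and a horizon $T\ge2$. Let $\mathcal F^{(j)}$ be the set of $j\times d$ matrices with orthonormal rows. Round $t$ has three steps.

1. The environment chooses a hidden example $(\mathbf x_t,y_t)$ with $\|\mathbf x_t\|\le1$ and $|y_t|\le1$.
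2. The learner chooses $A_t\in\mathcal F^{(k)}$, possibly at random, and observes $A_t\mathbf x_t$.
3. The learner predicts $\hat y_t\in\mathbb R$ and observes $y_t$.

The environment may be randomized and may depend on all earlier rounds, but not on the learner's random choices in round $t$. Arbitrary $k\times d$ matrices would give the learner no more information.

Let $q=\lceil s\rceil-1$. The hypothesis space $\mathcal H^{(r)}_s$ consists of the functions $h:\mathbb R^r\to\mathbb R$ whose derivatives of orders $0,\dots,q$ have operator norm at most 1 and which satisfy

$$\|\nabla^qh(\mathbf z)-\nabla^qh(\mathbf z')\|\le\|\mathbf z-\mathbf z'\|^{s-q}.$$

**Regret.** We use the quadratic loss and define

$$R_T=\sum_{t=1}^T(\hat y_t-y_t)^2-\inf_{B\in\mathcal F^{(r)},\,h\in\mathcal H_s^{(r)}}\sum_{t=1}^T(h(B\mathbf x_t)-y_t)^2.\tag{1}$$

The minimax regret $R_T^*$ is the infimum over algorithms of the supremum over environments of $\mathbf E[R_T]$. Allowing all $B$ of operator norm at most 1 does not change (1), since a linear contraction can be absorbed into $h$.

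**Example 1.** If $r=k$ and $s=1$, the comparator is the best $k$-dimensional projection followed by a bounded Lipschitz function. Here $m=d$.

**Example 2.** If $r=1$, the comparator is a single-index model, and the learner has $k-1$ spare measurements. This is the setting of [11, Sec. 4] with an unknown link function. Here $m=d-k+1$.

**Notation.** The symbols $c$ and $C$ denote positive constants that depend only on $d,k,r,s$ and may change from line to line. The notations $\tilde O$ and $\tilde\Theta$ hide such constants and powers of $\log T$.

If $W$ is a uniformly random $l$-dimensional subspace of $\mathbb R^j$ with $l\ge1$, polar coordinates give

$$\int_{\mathbb R^j}g(\zeta)\,d\zeta=\kappa_{j,l}\,\mathbf E\int_W\|\zeta\|^{j-l}g(\zeta)\,d\zeta,\qquad \kappa_{j,l}=\frac{|S^{j-1}|}{|S^{l-1}|},\tag{2}$$

for every nonnegative or integrable $g$.

## 3 Algorithm for finite $\mathcal F$ with shared estimates

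This section treats a finite family of observation functions in which using one member gives estimates of the losses of all members. Sec. 3.1 states the assumptions on these estimates, Sec. 3.2 gives the algorithm, and Sec. 3.3 bounds its regret.

### 3.1 Assumptions

Let $\mathcal B$ be a set of size $K$. Let $\mathcal U$ be a closed convex subset of the unit ball of a Euclidean space, with $0\in\mathcal U$.

In round $t$, the environment fixes a loss vector $\theta_t(B)$ for each $B\in\mathcal B$. The learner holds a distribution $p_t$ on $\mathcal B$ and points $\mathbf u_t(B)\in\mathcal U$. It draws $B_t\sim p_t$ and incurs the loss $\langle\mathbf u_t(B_t),\theta_t(B_t)\rangle$. We write $\mathbf E_t$ for expectation conditional on everything before the learner's random choices in round $t$.

We assume that the learner obtains estimates $\hat\theta_t(B)$, and numbers $V_t(B)$ determined by $p_t$, such that for all $B$

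$$\mathbf E_t\|\hat\theta_t(B)\|^2\le V_t(B),\qquad\|\mathbf E_t\hat\theta_t(B)-\theta_t(B)\|^2\le V_t(B)/T.\tag{3}$$

We also assume that, for a known $\Lambda>0$,

$$\sum_Bp_t(B)V_t(B)\le\Lambda,\qquad\max_BV_t(B)\le T\Lambda.\tag{4}$$

### 3.2 Algorithm

The algorithm runs projected gradient descent for each $B$ and combines these learners by exponential weights.

> **Algorithm 1**
>
> Set $\eta=(\Lambda T)^{-1/2}$, let $p_1$ be uniform, and set $\mathbf u_1(B)=0$. For $t=1,\dots,T$, draw $B_t\sim p_t$, obtain the estimates, and do the following for every $B$.
>
> 1. Set $\tilde\theta_t(B)=\hat\theta_t(B)$ if $\|\hat\theta_t(B)\|\le1/\eta$, and $\tilde\theta_t(B)=0$ otherwise.
> 2. Set $L_t(B)=\langle\mathbf u_t(B),\tilde\theta_t(B)\rangle-4\eta V_t(B)$.
> 3. Let $\mathbf u_{t+1}(B)$ be the projection of $\mathbf u_t(B)-\eta\tilde\theta_t(B)$ onto $\mathcal U$.
> 4. Set $p_{t+1}(B)\propto p_t(B)\exp(-\eta L_t(B)/5)$.

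### 3.3 Regret bound of Algorithm 1

**Theorem 1.** *Under (3) and (4), Algorithm 1 satisfies*

$$\mathbf E\Big[\sum_t\langle\mathbf u_t(B_t),\theta_t(B_t)\rangle-\min_{B\in\mathcal B,\,\mathbf u\in\mathcal U}\sum_t\langle\mathbf u,\theta_t(B)\rangle\Big]\le(13+10\ln K)\sqrt{\Lambda T}.$$

*Proof.* We omit the argument $B$ when it is fixed. Note that $\eta\Lambda T=1/\eta$ and $\eta^2V_t\le1$. Truncation changes the conditional mean by at most $\eta\,\mathbf E_t\|\hat\theta_t\|^2$. Hence (3) gives

$$\|\mathbf E_t\tilde\theta_t-\theta_t\|\le\eta V_t+\sqrt{V_t/T}\le\frac32\eta V_t+\frac1{2\eta T}.\tag{5}$$

By (4) and (5),

$$\mathbf E\sum_t\langle\mathbf u_t(B_t),\theta_t(B_t)\rangle\le\mathbf E\sum_{t,B}p_t(B)L_t(B)+\frac6\eta.\tag{6}$$

Since $|L_t|\le5/\eta$, the standard inequality for exponential weights [10] gives

$$\sum_{t,B}p_t(B)L_t(B)\le\min_B\sum_tL_t(B)+\frac{5\ln K}\eta+\frac\eta5\sum_{t,B}p_t(B)L_t(B)^2.\tag{7}$$

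We have $\mathbf E_tL_t^2\le(\sqrt{V_t}+4\eta V_t)^2\le25V_t$. The last term of (7) therefore has expectation at most $5/\eta$.

It remains to compare $\sum_tL_t(B)$ with the true losses, uniformly in $B$ and $\mathbf u$. Put $\varepsilon_t=\tilde\theta_t-\mathbf E_t\tilde\theta_t$. As in [16], we introduce an auxiliary sequence: $\mathbf w_1=0$, and $\mathbf w_{t+1}$ is the projection of $\mathbf w_t+\eta\varepsilon_t$ onto $\mathcal U$. The regret bound of gradient descent [10] gives, for all $\mathbf u\in\mathcal U$,

$$\sum_t\langle\mathbf u_t-\mathbf u,\tilde\theta_t\rangle\le\frac1{2\eta}+\frac\eta2\sum_t\|\tilde\theta_t\|^2,\qquad\sum_t\langle\mathbf u-\mathbf w_t,\varepsilon_t\rangle\le\frac1{2\eta}+\frac\eta2\sum_t\|\varepsilon_t\|^2.$$

Define

$$X_t=\eta\langle\mathbf w_t,\varepsilon_t\rangle+\frac{\eta^2}2\big(\|\varepsilon_t\|^2+\|\tilde\theta_t\|^2\big),\qquad Z(B)=\sum_t\Big(X_t-\frac52\eta^2V_t\Big).$$

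Adding the two gradient descent bounds and using (5), we obtain

$$\sum_tL_t(B)-\sum_t\langle\mathbf u,\theta_t(B)\rangle\le\frac{3/2+Z(B)}\eta.\tag{8}$$

Because $\eta\|\varepsilon_t\|\le2$ and $\eta\|\tilde\theta_t\|\le1$, we have $|X_t|\le2\eta\|\varepsilon_t\|+\frac\eta2\|\tilde\theta_t\|\le5$. Moreover, $\mathbf E_tX_t\le\eta^2V_t$ and $\mathbf E_tX_t^2\le\frac{25}4\eta^2V_t$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ then gives $\mathbf E_te^{X_t/5}\le e^{\eta^2V_t/2}$.

Consequently $\mathbf Ee^{Z(B)/5}\le1$ for every $B$, and Jensen's inequality gives $\mathbf E\max_BZ(B)\le5\ln K$. Combining this with (6), (7) and (8) proves the theorem. □

## 4 Algorithm for $\mathcal F^{(k)}$ and $\mathcal H^{(r)}_s$

We now reduce our problem to that of Sec. 3 by expanding the hypotheses in Fourier series.

### 4.1 Algorithm

Let $\mathcal B\subset\mathcal F^{(r)}$ be a $T^{-1/\min\{s,1\}}$-net in operator norm, with $\ln|\mathcal B|\le C\log T$. Let $N$ be the least power of two with $N\ge T^{1/m}$.

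**Linearizing the loss.** Define

$$\mathcal N=\{\mathbf n\in\mathbb Z^r:\|\mathbf n\|\le N\},\qquad\omega_{\mathbf n}=(1+\|\mathbf n\|)^{-s},\qquad\Phi(\mathbf z)=(\omega_{\mathbf n}e^{i\mathbf n^\top\mathbf z})_{\mathbf n\in\mathcal N}.$$

We regard $\mathbb C^{\mathcal N}$ as a real Euclidean space with $\langle\mathbf a,\mathbf b\rangle=\mathrm{Re}\sum_{\mathbf n}\bar a_{\mathbf n}b_{\mathbf n}$. Let $\rho=C_0\log T$, where $C_0$ is given by Lemma 3 below. Define

$$\mathcal U=\big\{(\mathbf a,\mathbf b):\ \|\mathbf a\|^2+\|\mathbf b\|^2\le1,\ \ \langle\mathbf a,\Phi(\mathbf z)\rangle\ge\rho\langle\mathbf b,\Phi(\mathbf z)\rangle^2\text{ whenever }\|\mathbf z\|\le1\big\},$$

$$\theta_t(B)=\big(\Phi(B\mathbf x_t),\,-2y_t\Phi(B\mathbf x_t)\big).$$

The set $\mathcal U$ is closed and convex, and it contains 0. Every $\mathbf u=(\mathbf a,\mathbf b)\in\mathcal U$ satisfies

$$\big(\rho\langle\mathbf b,\Phi(B\mathbf x_t)\rangle-y_t\big)^2\le y_t^2+\rho\langle\mathbf u,\theta_t(B)\rangle.\tag{9}$$

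We call the vectors $B^\top\mathbf n\in\mathbb R^d$, for $\mathbf n\in\mathcal N$, the *frequencies* of $B$. Since $y_t$ is observed, estimating $\theta_t(B)$ only requires an estimate $\hat e_t(\xi)$ of $e^{i\xi^\top\mathbf x_t}$ for each frequency $\xi$ of $B$.

**Computing $\hat e_t$ when $r=k$.** All measurements are needed for prediction, so we set $A_t=B_t$. We estimate by local polynomial regression in frequency space.

Partition $\mathbb R^d$ into half-open cubes $Q$ of side $1/d$, with centers $\xi_Q$. Each cube has diameter less than 1, so it contains at most one frequency of any given $B$. Put $D=\lceil\log_2T\rceil$. For $\xi\in Q$, using multi-indices $\alpha$, define

$$\mathbf q(\xi)=\Big(\frac{(\xi-\xi_Q)^\alpha}{\sqrt{\alpha!}}\Big)_{|\alpha|<D},\qquad M_{t,Q}=\frac1TI+\sum_{(B,\mathbf n):\,B^\top\mathbf n\in Q}p_t(B)\,\mathbf q(B^\top\mathbf n)\mathbf q(B^\top\mathbf n)^\top.$$

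If $B_t$ has a frequency $\zeta\in Q$, then $e^{i\zeta^\top\mathbf x_t}$ is known from the observation. For $\xi\in Q$ we then set

$$\hat e_t(\xi)=\mathbf q(\xi)^\top M_{t,Q}^{-1}\mathbf q(\zeta)\,e^{i\zeta^\top\mathbf x_t}.\tag{10}$$

If $B_t$ has no frequency in $Q$, we set $\hat e_t(\xi)=0$ on $Q$.

**Computing $\hat e_t$ when $r<k$.** We use the spare measurements for filtered back-projection. Let $U$ be the row space of $B_t$. Draw a uniformly random $(k-r)$-dimensional subspace $W\subset U^\perp$, and let $A_t$ have row space $U\oplus W$.

Fix a radial Schwartz function $\psi$ on $U^\perp\simeq\mathbb R^{d-r}$ such that $\int\psi(\zeta)e^{i\zeta^\top\mathbf x}d\zeta=1$ whenever $\|\mathbf x\|\le1$. The Fourier transform of a smooth cutoff, suitably normalized, has this property. Write $\xi=\xi'+\xi''$ with $\xi'\in U$ and $\xi''\in U^\perp$, and set

$$\hat e_t(\xi)=\kappa_{d-r,k-r}\int_W\|\zeta\|^{d-k}\,\psi(\zeta-\xi'')\,e^{i(\xi'+\zeta)^\top\mathbf x_t}\,d\zeta.\tag{11}$$

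This is a function of the observation, because $\xi'+\zeta\in U\oplus W$.

> **Algorithm 2**
>
> Run Algorithm 1 on $\mathcal B$ and $\mathcal U$, with $\Lambda$ as in Lemma 4 or 5. In round $t$:
>
> 1. Receive $B_t$ and $\mathbf u_t(B_t)=(\mathbf a,\mathbf b)$.
> 2. Choose $A_t$ as above and observe $A_t\mathbf x_t$.
> 3. Predict $\hat y_t=\rho\langle\mathbf b,\Phi(B_t\mathbf x_t)\rangle$ and observe $y_t$.
> 4. For each $B$, set $\hat\Phi=(\omega_{\mathbf n}\hat e_t(B^\top\mathbf n))_{\mathbf n}$ and return $\hat\theta_t(B)=(\hat\Phi,-2y_t\hat\Phi)$.

For fixed $d$ and $s$, the number of base learners and their dimension are polynomial in $T$.

### 4.2 Regret bound of Algorithm 2

**Theorem 2.** *Against every environment, Algorithm 2 achieves*

$$\mathbf E[R_T]\le C(\log T)^{(d+5)/2}\,T^{\max\{1-s/m,\,1/2\}}.$$

The first lemma says that $\mathcal U$ represents every hypothesis accurately. Its proof is in Appendix A.

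**Lemma 3.** *If $C_0$ is a sufficiently large constant, then for every $h\in\mathcal H_s^{(r)}$ there is $\mathbf u\in\mathcal U$ such that, for all $t$ and $B$,*

$$y_t^2+\rho\langle\mathbf u,\theta_t(B)\rangle\le(h(B\mathbf x_t)-y_t)^2+CN^{-s}.$$

Next we verify the assumptions of Sec. 3.1. Suppose that numbers $v_t(\xi)$, determined by $p_t$, satisfy

$$\mathbf E_t|\hat e_t(\xi)|^2\le v_t(\xi),\qquad|\mathbf E_t\hat e_t(\xi)-e^{i\xi^\top\mathbf x_t}|^2\le v_t(\xi)/T.\tag{12}$$

Then (3) holds with $V_t(B)=5\sum_{\mathbf n}\omega_{\mathbf n}^2v_t(B^\top\mathbf n)$. Put

$$S=\sum_{j=1}^Nj^{m-1-2s}\le CN^{\max\{m-2s,\,0\}}\log T.$$

**Lemma 4.** *If $r=k$, the estimator (10) satisfies (3) and (4) with $\Lambda=CD^dS$.*

*Proof.* Fix $Q$, and write $M=M_{t,Q}$ and $\lambda(\xi)=\mathbf q(\xi)^\top M^{-1}\mathbf q(\xi)$. Interpret $\mathbf q(\zeta)$ as zero when $B_t$ has no frequency in $Q$. Then $\mathbf E_t[\mathbf q(\zeta)\mathbf q(\zeta)^\top]=M-I/T$, and hence $\mathbf E_t|\hat e_t(\xi)|^2\le\lambda(\xi)$.

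Let $\beta=\big(e^{i\xi_Q^\top\mathbf x_t}(i\mathbf x_t)^\alpha/\sqrt{\alpha!}\big)_{|\alpha|<D}$. The identity $\sum_\alpha\mathbf z^{2\alpha}/\alpha!=e^{\|\mathbf z\|^2}$ gives $\|\beta\|^2\le e$ and $\|\mathbf q(\xi)\|^2\le2$. On $Q$ we have $|(\xi-\xi_Q)^\top\mathbf x_t|\le1/2$, so Taylor's theorem gives

$$|e^{i\xi^\top\mathbf x_t}-\mathbf q(\xi)^\top\beta|\le2^{-D}\le1/T.$$

Applying this at both $\xi$ and $\zeta$, and using $M\succeq I/T$, we obtain

$$|\mathbf E_t\hat e_t(\xi)-e^{i\xi^\top\mathbf x_t}|\le\frac1T+\frac{|\mathbf q(\xi)^\top M^{-1}\beta|}T+\frac{\sqrt{\lambda(\xi)}}T\le\frac{1+3\sqrt{\lambda(\xi)}}{\sqrt T}.$$

Thus (12) holds with $v_t=10(1+\lambda)$. Since $\lambda\le2T$ and $\sum_{\mathbf n}\omega_{\mathbf n}^2\le CS$, we have $V_t(B)\le CTS$.

For the average in (4), note that each cube satisfies

$$\sum_{(B,\mathbf n):\,B^\top\mathbf n\in Q}p_t(B)\,v_t(B^\top\mathbf n)\le10\big(1+\mathrm{tr}(M^{-1}(M-I/T))\big)\le10(1+D^d).$$

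This bound does not depend on how many projections have a frequency in $Q$. If $B^\top\mathbf n\in Q$, then $\omega_{\mathbf n}^2\le C(1+\|\xi_Q\|)^{-2s}$. Summing over the cubes that meet the ball of radius $N$, and recalling that $m=d$, we get $\sum_Bp_t(B)V_t(B)\le CD^dS$. □

**Lemma 5.** *If $r<k$, the estimator (11) satisfies (3) and (4) with $\Lambda=CS$.*

*Proof.* Condition on $B_t$. By (2), applied in $U^\perp$,

$$\mathbf E_W\hat e_t(\xi)=\int_{U^\perp}\psi(\zeta-\xi'')e^{i(\xi'+\zeta)^\top\mathbf x_t}d\zeta=e^{i\xi^\top\mathbf x_t},\qquad\mathbf E_W|\hat e_t(\xi)|\le\int|\psi|\le C.$$

We have $\|\zeta\|\le(1+\|\xi\|)(1+\|\zeta-\xi''\|)$ and $|\psi(\zeta)|\le C(1+\|\zeta\|)^{-2d}$. Hence, for every $W$,

$$|\hat e_t(\xi)|\le C(1+\|\xi\|)^{d-k}\int_W(1+\|\zeta-\xi''\|)^{-d}d\zeta\le C(1+\|\xi\|)^{d-k}.$$

In the last step we replaced $\xi''$ by its projection onto $W$ and used $\dim W<d$.

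Multiplying this bound by the bound on the first moment shows that (12) holds with $v_t(\xi)=C(1+\|\xi\|)^{d-k}$. Therefore $V_t(B)\le C\sum_{\mathbf n\in\mathcal N}(1+\|\mathbf n\|)^{d-k-2s}\le CS$ for every $B$. □

*Proof of Theorem 2.* Replacing the comparator's matrix by the nearest member of $\mathcal B$ changes each prediction by at most $1/T$, and the total loss by at most 4. By (9), Lemma 3 and Theorem 1,

$$\mathbf E[R_T]\le\rho\,(13+10\ln|\mathcal B|)\sqrt{\Lambda T}+CTN^{-s}+4.$$

Lemmas 4 and 5 give $\Lambda\le C(\log T)^{d+1}N^{\max\{m-2s,\,0\}}$. The claim follows from $T^{1/m}\le N\le2T^{1/m}$. □

## 5 Regret lower bounds for $\mathcal F^{(k)}$ and $\mathcal H^{(r)}_s$

We hide a fine pattern along a random subspace. If the pattern stayed fixed, a learner might detect the subspace long before learning the pattern. Our environment prevents detection by removing from the labels whatever has leaked about the pattern so far.

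### 5.1 Environment

In this section, $N\ge4$ is a real parameter. Fix a nonzero smooth function $\varphi$ with compact support in the open unit ball of $\mathbb R^r$. Let $\phi=\Delta^d\varphi$, where $\Delta$ is the Laplacian, and scale $\varphi$ so that $\|\phi\|_\infty=1$.

Choose $J$ disjoint balls of radius $1/N$ inside $\{\|\mathbf z\|\le1/2\}$, with $cN^r\le J\le N^r$, and denote their centers by $\mathbf c_j$. For $B\in\mathcal F^{(r)}$, define

$$\phi_j(\mathbf z)=\phi(N(\mathbf z-\mathbf c_j)),\qquad G_{B,j}(\mathbf x)=\phi_j(B\mathbf x)\,\mathbf 1\{\|\mathbf x-B^\top B\mathbf x\|\le1/2\}.$$

The vector $G_B(\mathbf x)\in\mathbb R^J$ has at most one nonzero entry, and it vanishes when $\|\mathbf x\|>1/\sqrt2$.

Let $\mathbf x$ be uniform on the unit ball. Then $\mathbf E\,G_{B,j}(\mathbf x)^2=\gamma N^{-r}$ for a constant $\gamma>0$. For $A\in\mathcal F^{(k)}$, the part of $G_B$ that is visible through $A$ is

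$$\mathbf g(B,A,\mathbf z)=\mathbf E[G_B(\mathbf x)\mid A\mathbf x=\mathbf z].$$

It satisfies $\|\mathbf g\|_1\le1$.

Let $\pi_1$ be the density of a standard Gaussian vector conditioned to lie in $[-1,1]^J$. The environment draws $B$ uniformly from $\mathcal F^{(r)}$ and, independently, $\sigma\sim\pi_1$. It maintains a density $\pi_t$ on $[-1,1]^J$, with mean $\mu_t$. In round $t$, it draws $\mathbf x_t$ uniformly from the unit ball and draws $y_t\in\{-1,1\}$ with mean

$$\tfrac14\langle\sigma-\mu_t,G_B(\mathbf x_t)\rangle\in[-\tfrac12,\tfrac12].$$

After the round, it computes $\mathbf g_t=\mathbf g(B,A_t,A_t\mathbf x_t)$ and sets

$$\pi_{t+1}(\tau)=\pi_t(\tau)\Big(1+\frac{y_t}4\langle\tau-\mu_t,\mathbf g_t\rangle\Big).\tag{13}$$

The last factor is positive on $[-1,1]^J$ and has mean 1 under $\pi_t$, so $\pi_{t+1}$ is a density.

### 5.2 Regret lower bound for adaptive environments

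**Theorem 6.** *Let $N=C_1T^{1/m}$, where $C_1$ is a sufficiently large constant. In the environment of Sec. 5.1, every algorithm has $\mathbf E[R_T]\ge cT^{1-s/m}$.*

The geometric input is the following estimate, proved in Appendix B. Compared with full observation, each unobserved dimension reduces the visible energy by a factor of order $N$.

**Lemma 7.** *Let $B$ and $\mathbf x$ be independent and uniform. For all $A\in\mathcal F^{(k)}$ and $\mathbf v\in\mathbb R^J$,*

$$\mathbf E\langle\mathbf v,\mathbf g(B,A,A\mathbf x)\rangle^2\le CN^{-m}\|\mathbf v\|^2.$$

By conditioning on its internal randomness, we may assume that the learner is deterministic. Let $H_t$ denote its observations before round $t$, so that $A_t$ is a function of $H_t$.

**Lemma 8.** *For every $t$:*

*(i) $H_t$ is independent of $B$;*

*(ii) $\pi_t$ is the conditional density of $\sigma$ given $(B,H_t)$;*

*(iii) given $(B,H_t,A_t\mathbf x_t)$, the label $y_t$ is uniform on $\{-1,1\}$.*

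*Proof.* Claims (i) and (ii) hold for $t=1$. Suppose that they hold for $t$. By rotation invariance, $A_t\mathbf x_t$ is independent of $(B,\sigma,H_t)$. Moreover,

$$\mathrm{Prob}[y_t=y\mid B,\sigma,H_t,A_t\mathbf x_t]=\frac12\Big(1+\frac y4\langle\sigma-\mu_t,\mathbf g_t\rangle\Big).$$

Integrating over $\sigma\sim\pi_t$ gives $1/2$, which proves (iii). The law of the new observation given $(B,H_t)$ therefore does not depend on $B$, which proves (i) for $t+1$. Bayes' rule gives (13), which proves (ii) for $t+1$. □

**Lemma 9.** *For every $t\le T$, we have $\mathbf E\|\mu_t\|^2\le CJTN^{-m}$.*

*Proof.* We use the following consequence of the Brascamp–Lieb inequality [5]: a probability density equal to $e^{-\|\tau\|^2/2}$ times a log-concave function has covariance at most $I$. The density $\pi_t$ has this form, since the indicator of the cube and the positive affine factors in (13) are log-concave. Its covariance $\Sigma_t$ thus satisfies $\Sigma_t\preceq I$.

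By (13), $\mu_{t+1}-\mu_t=y_t\Sigma_t\mathbf g_t/4$, so $\|\mu_{t+1}-\mu_t\|\le\|\mathbf g_t\|$. By Lemma 8(i), the variables $A_t$, $B$ and $\mathbf x_t$ are independent. Applying Lemma 7 to the coordinate vectors gives $\mathbf E\|\mathbf g_t\|^2\le CJN^{-m}$.

By Lemma 8(ii), $\mu_t$ is a martingale, and $\mu_1=0$. Summing the second moments of its increments proves the lemma. □

*Proof of Theorem 6.* By Lemma 8(iii), the learner's expected loss is at least 1 in each round.

Consider the comparator that uses $B$ and

$$h_\sigma=\delta\sum_j\sigma_j\phi_j,\qquad\delta=c_0N^{-s}.$$

The supports of the $\phi_j$ are disjoint, so $\|\nabla^lh_\sigma\|\le C\delta N^l$ for $l\le q+1$. It follows that

$$\|\nabla^qh_\sigma(\mathbf z)-\nabla^qh_\sigma(\mathbf z')\|\le C\delta N^q\min\{1,N\|\mathbf z-\mathbf z'\|\}\le C\delta N^s\|\mathbf z-\mathbf z'\|^{s-q}.$$

Hence $h_\sigma\in\mathcal H_s^{(r)}$ when $c_0$ is small.

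We have $\mathbf E\|\sigma\|^2=c_1J$ for an absolute constant $c_1>0$. For large $C_1$, Lemmas 8(ii) and 9 give

$$\mathbf E\langle\sigma,\sigma-\mu_t\rangle=\mathbf E\|\sigma\|^2-\mathbf E\|\mu_t\|^2\ge c_1J/2.$$

The product $G_{B,j}(\mathbf x)\phi_l(B\mathbf x)$ equals $G_{B,j}(\mathbf x)^2$ if $j=l$, and zero otherwise. Since $\mathbf x_t$ is independent of $(B,\sigma,\mu_t)$,

$$\mathbf E[y_th_\sigma(B\mathbf x_t)]=\frac\delta4\,\gamma N^{-r}\,\mathbf E\langle\sigma,\sigma-\mu_t\rangle\ge c_2\delta,$$

where $c_2>0$ does not depend on $c_0$. Take $c_0\le c_2$. The comparator's expected loss per round is then at most $1-2c_2\delta+\delta^2\le1-c_2\delta$. Therefore $\mathbf E[R_T]\ge c_2\delta T\ge cT^{1-s/m}$. □

### 5.3 Regret lower bounds for i.i.d. examples

The next theorem, proved in Appendix C, does not need an adaptive environment.

**Theorem 10.** *For every algorithm and every $T$, the following hold.*

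*(i) If $r=k$, there is a distribution of i.i.d. examples with $\mathbf E[R_T]\ge c\sqrt T$.*

*(ii) If $d-k>s$, there is a distribution of i.i.d. examples with $\mathbf E[R_T]\ge cT^{1-s/(d-k-s)}$.*

Part (ii) shows that the unobserved dimensions enter the exponent even for i.i.d. data. For a Lipschitz single-index model with $m\ge3$, the minimax regret for i.i.d. or oblivious sequences lies between $\Omega(T^{1-1/(m-2)})$ and $\tilde O(T^{1-1/m})$.

Theorems 2, 6 and 10(i) together give the main result.

**Corollary 11.** *Let $1\le r\le k<d$ and $m=d-k+r$. If $r=k$ or $s\le m/2$, then*

$$R_T^*=\tilde\Theta\big(T^{\max\{1-s/m,\,1/2\}}\big).$$

*For all $s>0$, a regret of $\tilde O(\sqrt T)$ is achievable if and only if $k\ge d+r-2s$.*

In particular, $\tilde O(\sqrt T)$ regret against a single index with an unknown Lipschitz link requires $d-1$ measurements, whereas two suffice when the link is linear [11].

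## References

[1] A. Agarwal, H. Luo, B. Neyshabur, and R. E. Schapire. Corralling a band of bandit algorithms. In *COLT*, 2017.

[2] A. Bakhtiari, K. Jamieson, T. Lattimore, and L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.

[3] P. L. Bartlett, V. Dani, T. Hayes, S. Kakade, A. Rakhlin, and A. Tewari. High-probability regret bounds for bandit online linear optimization. In *COLT*, 2008.

[4] M. Blanchard, D. Ostrovskii, and A. Saha. Bandit PCA with minimax optimal regret. arXiv:2607.10936, 2026.

[5] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22(4):366–389, 1976.

[6] J. Bruna and D. Hsu. Survey on algorithms for multi-index models. arXiv:2504.05426, 2025.

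[7] S. Bubeck, N. Cesa-Bianchi, and S. M. Kakade. Towards minimax policies for online linear optimization with bandit feedback. In *COLT*, 2012.

[8] X. Cao, J. Li, L. Liang, M. Xu, and X. Zhang. New lower bound and upper bounds on the regret for online sparse linear regression. arXiv:2610.11551, 2026.

[9] Y. Chen and R. Eldan. Localization schemes: A framework for proving mixing bounds for Markov chains. In *FOCS*, 2022.

[10] E. Hazan. Introduction to online convex optimization. *Foundations and Trends in Optimization*, 2(3–4):157–325, 2016.

[11] S. Ito, D. Hatano, H. Sumita, A. Yabe, T. Fukunaga, N. Kakimura, and K. Kawarabayashi. Online regression with partial information: Generalization and linear projection. In *AISTATS*, pages 1599–1607, 2018.

[12] I. M. Johnstone and B. W. Silverman. Speed of estimation in positron emission tomography and related inverse problems. *Annals of Statistics*, 18(1):251–280, 1990.

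[13] A. S. Kyle. Continuous auctions and insider trading. *Econometrica*, 53(6):1315–1335, 1985.

[14] H. Luo, M. Zhang, P. Zhao, and Z.-H. Zhou. Corralling a larger band of bandits: A case study on switching regret for linear bandits. In *COLT*, 2022.

[15] F. Natterer. *The Mathematics of Computerized Tomography*. Teubner and Wiley, 1986.

[16] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19(4):1574–1609, 2009.

[17] G. Neu, J. Olkhovskaya, and S. Vakili. Adversarial contextual bandits go kernelized. In *ALT*, 2024.

[18] S. M. Nikol'skii. *Approximation of Functions of Several Variables and Imbedding Theorems*. Springer, 1975.

[19] A. Rakhlin and K. Sridharan. Online nonparametric regression. In *COLT*, 2014.

[20] A. Suggala, Y. J. Sun, P. Netrapalli, and E. Hazan. Second order methods for bandit optimization and control. In *COLT*, 2024.

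[21] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## Appendix

### A Proof of Lemma 3

We use Jackson's theorem [18] in the following form. Let $F$ be $2\pi$-periodic in each variable, with $F/C\in\mathcal H_s^{(r)}$. For every $M\ge1$, there is a real trigonometric polynomial $F_M$, with frequencies $\|\mathbf n\|\le M$, such that $\|F-F_M\|_\infty\le C'M^{-s}$.

By Parseval's identity, any real trigonometric polynomial $P$ with frequencies $\|\mathbf n\|\le M\le N$ equals $\langle\mathbf a,\Phi\rangle$ for some $\mathbf a$ with $\|\mathbf a\|\le(1+M)^s\|P\|_\infty$. In the decomposition

$$F_N=F_1+\sum_{j=1}^{\log_2N}(F_{2^j}-F_{2^{j-1}}),$$

each term therefore has a coefficient vector of norm at most $C$. So $F_N$ has one of norm at most $C\log T$.

Let $\chi$ be a smooth cutoff that equals 1 on the unit ball and vanishes outside the ball of radius 2. Apply the above to the periodic extensions of $\chi h$ and $\chi h^2$. This gives polynomials $P$ and $P'$ with $|P-h|\le CN^{-s}$ and $|P'-h^2|\le CN^{-s}$ on the unit ball. After adding a constant of order $N^{-s}$ to $P'$, we also have $P'\ge P^2$ there.

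Write $P'=\rho\langle\mathbf a,\Phi\rangle$ and $P=\rho\langle\mathbf b,\Phi\rangle$. For large $C_0$, the pair $\mathbf u=(\mathbf a,\mathbf b)$ belongs to $\mathcal U$. Finally,

$$\rho\langle\mathbf u,\theta_t(B)\rangle=P'(B\mathbf x_t)-2y_tP(B\mathbf x_t)\le h(B\mathbf x_t)^2-2y_th(B\mathbf x_t)+CN^{-s}.\qquad\square$$

### B Proof of Lemma 7

In this proof, a hat denotes the Fourier transform. Put $F=\langle\mathbf v,G_B\rangle$. Let $R_AF(\mathbf z)$ be the integral of $F$ over the plane $\{A\mathbf x=\mathbf z\}$, and let $w(\mathbf z)$ be the $(d-k)$-dimensional volume of the intersection of this plane with the unit ball.

Then $\langle\mathbf v,\mathbf g(B,A,\mathbf z)\rangle=R_AF(\mathbf z)/w(\mathbf z)$, and $A\mathbf x$ has density proportional to $w$. The function $R_AF$ vanishes unless $\|\mathbf z\|\le1/\sqrt2$, and on that set $w\ge c$. The Fourier slice theorem states that $\widehat{R_AF}(\zeta)=\hat F(A^\top\zeta)$. By Plancherel's theorem,

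$$\mathbf E_{\mathbf x}\langle\mathbf v,\mathbf g(B,A,A\mathbf x)\rangle^2\le C\int|R_AF|^2\le C\int_{\mathrm{row}(A)}|\hat F|^2.$$

By rotation invariance, averaging the last integral over $B$ is the same as fixing $B=[I_r\ 0]$ and averaging over a uniformly random row space of $A$. By (2), this average is at most

$$C\int_{\mathbb R^d}|\hat F(\xi)|^2\|\xi\|^{-(d-k)}d\xi.$$

For this $B$, the function $F$ is the product of $f=\sum_jv_j\phi_j$ in the first $r$ coordinates and the indicator of a ball in the others. Write $\xi=(\xi',\xi'')$ accordingly. Using $\|\xi\|\ge\|\xi'\|$ and Plancherel's theorem in $\xi''$, we bound the integral by

$$C\int_{\mathbb R^r}|\hat f(\xi')|^2\|\xi'\|^{-(d-k)}d\xi'.\tag{14}$$

Let $f_0=\sum_jv_j\varphi(N(\cdot-\mathbf c_j))$. Since $\phi=\Delta^d\varphi$, we have $|\hat f(\xi')|=(\|\xi'\|/N)^{2d}|\hat f_0(\xi')|$. The integrand in (14) is therefore at most $N^{-(d-k)}|\hat f_0|^2$ when $\|\xi'\|\le N$, and at most $N^{-(d-k)}|\hat f|^2$ otherwise.

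The bumps have disjoint supports, so $\int f^2+\int f_0^2\le CN^{-r}\|\mathbf v\|^2$. Hence (14) is at most $CN^{-(d-k)-r}\|\mathbf v\|^2=CN^{-m}\|\mathbf v\|^2$. □

### C Proof of Theorem 10

In both parts, $\mathbf x$ is uniform on the unit ball.

*Part (i).* Let $y=c_0\|\mathbf x\|^2$. For every $A\in\mathcal F^{(k)}$,

$$\mathbf E[y\mid A\mathbf x=\mathbf z]=h_0(\mathbf z):=c_0\,\frac{d-k+2\|\mathbf z\|^2}{d-k+2}.$$

For small $c_0$, the function $h_0$ agrees on the unit ball with a member of $\mathcal H_s^{(k)}$. The value $\ell^*=\mathbf E(h_0(A\mathbf x)-y)^2$ does not depend on $A$, so every learner has expected total loss at least $T\ell^*$.

Fix $B,B'\in\mathcal F^{(k)}$ with different row spaces. The difference between the losses of $(B,h_0)$ and $(B',h_0)$ in round $t$ is

$$Y_t=\big(h_0(B\mathbf x_t)-h_0(B'\mathbf x_t)\big)\big(h_0(B\mathbf x_t)+h_0(B'\mathbf x_t)-2y_t\big).$$

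Both factors are nonzero polynomials in $\mathbf x_t$. The $Y_t$ are thus i.i.d., bounded and centered, with positive variance. Their sum $Y$ satisfies $\mathbf EY^2\ge cT$ and $\mathbf EY^4\le CT^2$. Hölder's inequality gives

$$\mathbf E|Y|\ge(\mathbf EY^2)^{3/2}(\mathbf EY^4)^{-1/2}\ge c\sqrt T.$$

The better of the two comparators has expected total loss $T\ell^*-\frac12\mathbf E|Y|$, which proves (i).

*Part (ii).* We use the functions of Sec. 5.1. Given $B$, let $y\in\{-1,1\}$ have mean $\frac12\sum_jG_{B,j}(\mathbf x)$. We bound the regret averaged over uniform $B$, so we may assume that the learner is deterministic. Let $P_B$ be the law of its observations, and let $P_0$ be their law when the labels are independent fair signs. Put

$$\nu_t=\tfrac12\langle\mathbf 1,\mathbf g(B,A_t,A_t\mathbf x_t)\rangle\in[-\tfrac12,\tfrac12],\qquad Z_B=\frac1T\sum_t\nu_t^2.$$

Under $P_B$, the conditional mean of $y_t$ given the learner's information is $\nu_t$. The learner's expected total loss is therefore at least $T(1-\mathbf E_{P_B}Z_B)$.

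By the chain rule,

$$\mathrm{KL}(P_0\,\|\,P_B)=\sum_t\mathbf E_{P_0}\big[-\tfrac12\ln(1-\nu_t^2)\big]\le T\,\mathbf E_{P_0}Z_B.$$

The densities satisfy $p_B\le2p_0+2(\sqrt{p_B}-\sqrt{p_0})^2$ and $\int(\sqrt{p_B}-\sqrt{p_0})^2\le\mathrm{KL}(P_0\,\|\,P_B)$. Since $0\le Z_B\le1$, it follows that

$$\mathbf E_{P_B}Z_B\le(2+2T)\,\mathbf E_{P_0}Z_B.$$

The law $P_0$ does not depend on $B$. Lemma 7 with $\mathbf v=\mathbf 1$ thus shows that the average of $\mathbf E_{P_0}Z_B$ over $B$ is at most $CJN^{-m}\le CN^{-(d-k)}$.

As in the proof of Theorem 6, the comparator $(B,\,c_0N^{-s}\sum_j\phi_j)$ is admissible for small $c_0$, and its expected loss per round is at most $1-cN^{-s}$. The average regret is therefore at least

$$T\big(cN^{-s}-CTN^{-(d-k)}\big).$$

Taking $N=C_2T^{1/(d-k-s)}$ with a large constant $C_2$ makes this at least $cT^{1-s/(d-k-s)}$. Some $B$ attains at least the average, which proves (ii). □
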